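# A SHORT PROOF THAT SEMI-SUPERVISED TREES CONVERGE TO LABEL PROPAGATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Semi-Supervised Learning of Tree-Based Models Using Uncertain Interpretation of Data* asserts that the predictions of a smoothed tree approach label propagation as the tree grows large. Its proof estimates the error on small leaves, then argues that greedy growth makes the leaves small. We replace all of the estimates with one application of dominated convergence, for every kernel that the theorem allows. The claim about greedy growth is false: if "large" refers only to the number of leaves, the theorem has a counterexample for every supervision weight $w>0$. We therefore prove it with "large" meaning that the leaves shrink, in the sense used by the original proof. For log-concave kernels and $w<1$, we also show that changing one weight in the loss makes greedy growth converge without any assumption on the leaves.

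## 1 INTRODUCTION

When labels are scarce, a model can benefit from passing them between similar examples. Label propagation (Zhu & Ghahramani, 2002) does this on a graph of the data. Anonymous (n.d.), which we call the *source*, does it on the leaves of a decision tree, and its Theorem 1 connects the two methods. It states that, if the input kernel is continuous almost everywhere and the supervision weight $w$ is positive, then the predictions on unlabeled data converge to those of label propagation as $|\mathbb T|\to\infty$.

The original argument restricts to a compact domain, invokes uniform continuity, and expands a quotient of integrals on each leaf. It must then account for leaves containing discontinuities and let the domain grow. We observe that the tree's similarity matrix is obtained from its proposed limit by replacing one function with values in $[0,1]$ by its averages over leaves. Dominated convergence then makes all of these steps unnecessary (Section 3.3).

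The meaning of the limit matters. The source reduces its theorem to the property that leaves shrink in every direction in which the kernel varies, and asserts that greedy growth has this property. Section 4 shows that neither the property nor the conclusion follows from greedy growth, even for Laplace or Gaussian kernels. **Read literally as a statement about the number of leaves of a greedy tree, the theorem is false.** Our Theorem 1 takes the shrinking property as the definition of the limit, and places no further restriction on the kernel, the data, or $w$. Section 3.4, which is not needed for that proof, gives guarantees for greedy growth itself.

## 2 RELATED WORK

The source combines kernel density decision trees (Good et al., 2022; Good, 2024) with the growth criterion of Levatić et al. (2017). Its argument is the only earlier one we know for this theorem. We keep its two outer steps, elimination of the leaf values and continuity of matrix inversion, and give them in full. The similarity matrix produced by the elimination has the form of an anchor graph (Liu et al., 2010).

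Approximating a function by averages on shrinking cells is classical in the analysis of trees (Breiman et al., 1984). Scornet et al. (2015) control the oscillation within a cell in place of its diameter. Our Lemma 2 is an application of these ideas.

For greedy growth, we follow the strategy of Kearns & Mansour (1999) and Klusowski & Tian (2021): bound the gain of a split from below by the remaining error, then sum the gains. Blanc et al. (2019; 2020) use monotonicity to obtain guarantees for greedy trees, which otherwise fail on targets such as parity. Here monotonicity comes from the standard likelihood ratio property of log-concave densities (Lehmann & Romano, 2005), combined with the identity behind Chebyshev's sum inequality.

## 3 METHODS

The data are $\boldsymbol x_i\in\mathbb R^p$ for $i\in\mathbb D=\mathbb D_L\cup\mathbb D_U$, with $|\mathbb D|=n$ and label vectors $\boldsymbol y_i$ given for $i\in\mathbb D_L$. As in the source, each input is interpreted as a product probability density
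$$f_i(\boldsymbol z)=f(\boldsymbol z,\boldsymbol x_i)=\prod_{j=1}^p f_{ij}(z_j).$$
Let $g=\sum_i f_i$. Integrals over $\mathbb R^p$ are understood to be over $\{g>0\}$.

A tree $\mathbb T$ partitions $\mathbb R^p$ into finitely many boxes $\mathbb L=\prod_j\mathbb L_j$ with nonempty interior, and $\mathbb L(\boldsymbol z)$ denotes the one containing $\boldsymbol z$. Write
$$\mu_{\mathbb L}(\boldsymbol x_i)=\int_{\mathbb L}f_i,\qquad w_{\mathbb L}=\int_{\mathbb L}g,\qquad a_i(\mathbb L)=\frac{\mu_{\mathbb L}(\boldsymbol x_i)}{w_{\mathbb L}}\in[0,1]$$
for the membership of a sample, the weight of a leaf, and the sample's share of that weight. Leaves of weight zero play no role and are ignored.

### 3.1 SEMI-SUPERVISED TREE GROWTH

For $w\in[0,1]$, the source uses the loss
$$\frac1n\sum_{\mathbb L\in\mathbb T}\Big(w\,w_{\mathbb L}S_{\mathbb L}+(1-w)\,w_{\mathbb L}F_{\mathbb L}\Big),\qquad F_{\mathbb L}=\frac1p\sum_{j=1}^p\frac{\operatorname{Var}_{\mathbb L}(x_j)}{\sigma_j^2}.\tag{1}$$
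Here $\operatorname{Var}_{\mathbb L}(x_j)$ is the variance of the numbers $x_{ij}$ under the weights $a_i(\mathbb L)$, and $\sigma_j^2>0$ is its value at the root. Similarly, $S_{\mathbb L}$ is the membership-weighted impurity of the labeled data (Gini impurity, or variance for regression), divided by its value at the root. We set $S_{\mathbb L}=0$ if the leaf has no labeled weight.

The *gain* of a split is the decrease in loss. It is upper semicontinuous in the threshold on $[-\infty,\infty]$, so a best split exists. Greedy growth makes a best split at each node whenever its gain is positive, producing a possibly infinite *complete tree*. A *greedy sequence* is a sequence of finite rooted subtrees such that each split of the complete tree occurs in all but finitely many of them. Examples arise by sending the depth limit to infinity or the minimum gain to zero.

### 3.2 SMOOTH LEAF VALUE ASSIGNMENT

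Leaf values and predictions are defined together by
$$\boldsymbol v_{\mathbb L}=\sum_{k\in\mathbb D_L}a_k(\mathbb L)\boldsymbol y_k+\sum_{k\in\mathbb D_U}a_k(\mathbb L)\boldsymbol p_{\mathbb T}(\boldsymbol x_k),\qquad \boldsymbol p_{\mathbb T}(\boldsymbol x_i)=\sum_{\mathbb L}\mu_{\mathbb L}(\boldsymbol x_i)\boldsymbol v_{\mathbb L}.\tag{2}$$
We stack the predictions on unlabeled data as $\boldsymbol p_{\mathbb T}(\boldsymbol X_U)$.

The source compares the matrix $\boldsymbol K^{\mathbb T}$ with entries $\sum_{\mathbb L}\mu_{\mathbb L}(\boldsymbol x_i)\mu_{\mathbb L}(\boldsymbol x_k)/w_{\mathbb L}$ to the matrix $\boldsymbol K$ with entries $\int f_if_k/g$. (It calls them $\boldsymbol K_{\mathbb D,\mathbb T}$ and $\boldsymbol K_{\mathbb D}$.) We write them in parallel form:
$$K^{\mathbb T}_{ik}=\int f_i(\boldsymbol z)\,a_k(\mathbb L(\boldsymbol z))\,d\boldsymbol z,\qquad K_{ik}=\int f_i(\boldsymbol z)\,\frac{f_k(\boldsymbol z)}{g(\boldsymbol z)}\,d\boldsymbol z.\tag{3}$$
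Both have row sums equal to one. Label propagation returns
$$\boldsymbol Y_U(\boldsymbol K)=(\boldsymbol I-\boldsymbol K_{UU})^{-1}\boldsymbol K_{UL}\boldsymbol Y_L.$$
Like the source, we take this inverse to exist, since the proposed limit is otherwise undefined.

### 3.3 CONVERGENCE TO LABEL PROPAGATION

Call a side $\mathbb L_j$ of a leaf *flat* if every $f_{ij}$, $i\in\mathbb D$, is constant on it. Let $\delta(\mathbb L)$ be the greatest length of a side that is not flat, or zero if all sides are flat. Trees $\mathbb T_1,\mathbb T_2,\dots$ have **shrinking leaves** if
$$\delta(\mathbb L_m(\boldsymbol z))\to0\quad\text{for almost every }\boldsymbol z\text{ with }g(\boldsymbol z)>0,$$
where $\mathbb L_m(\boldsymbol z)$ is the leaf of $\mathbb T_m$ containing $\boldsymbol z$. This is the property used in Appendix A of the source, including its exception for flat sides, but we need it only pointwise. The trees need not be nested.

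First we eliminate the leaf values.

**Lemma 1.** *If $\boldsymbol K^{\mathbb T_m}\to\boldsymbol K$, then (2) has a unique solution for all large $m$, and $\boldsymbol p_{\mathbb T_m}(\boldsymbol X_U)\to\boldsymbol Y_U(\boldsymbol K)$.*

*Proof.* The first equation of (2) determines the leaf values from $\boldsymbol P=\boldsymbol p_{\mathbb T}(\boldsymbol X_U)$. Substituting it into the second leaves the system $\boldsymbol P=\boldsymbol K^{\mathbb T}_{UL}\boldsymbol Y_L+\boldsymbol K^{\mathbb T}_{UU}\boldsymbol P$. Invertible matrices form an open set on which inversion is continuous. So for large $m$ the unique solution is $\boldsymbol Y_U(\boldsymbol K^{\mathbb T_m})$, which tends to $\boldsymbol Y_U(\boldsymbol K)$. $\square$

Next we show that the integrands in (3) converge.

**Lemma 2.** *If $g(\boldsymbol z)>0$, every $f_i$ is continuous at $\boldsymbol z$, and $\delta(\mathbb L_m(\boldsymbol z))\to0$, then $a_k(\mathbb L_m(\boldsymbol z))\to f_k(\boldsymbol z)/g(\boldsymbol z)$.*

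*Proof.* Take any point of $\mathbb L_m(\boldsymbol z)$ and reset its coordinates along flat sides to those of $\boldsymbol z$. No $f_i$ changes value, and the new point is within $\delta(\mathbb L_m(\boldsymbol z))$ of $\boldsymbol z$ in every coordinate. Given $\epsilon>0$, continuity at $\boldsymbol z$ therefore implies that, for large $m$, throughout the leaf $g$ is positive and $f_k/g$ is within $\epsilon$ of $f_k(\boldsymbol z)/g(\boldsymbol z)$. The $g$-weighted average of $f_k/g$ over the leaf obeys the same bound, and this average is $a_k(\mathbb L_m(\boldsymbol z))$. $\square$

The main theorem follows.

**Theorem 1.** *If each $f(\cdot,\boldsymbol x_i)$ is continuous almost everywhere and the trees $\mathbb T_m$ have shrinking leaves, then $\boldsymbol K^{\mathbb T_m}\to\boldsymbol K$ and*
$$\lim_{m\to\infty}\boldsymbol p_{\mathbb T_m}(\boldsymbol X_U)=\boldsymbol Y_U(\boldsymbol K).$$

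*Proof.* By Lemma 2, the first integrand in (3) converges almost everywhere to the second. It lies between $0$ and the integrable function $f_i$. Dominated convergence gives $\boldsymbol K^{\mathbb T_m}\to\boldsymbol K$, and Lemma 1 applies. $\square$

### 3.4 CONVERGENCE UNDER GREEDY GROWTH

One obstacle to greedy growth is that (1) multiplies the impurity of the *labeled* data by the weight of *all* data. A split can then increase the label term. Define the *reweighted loss* by replacing $w_{\mathbb L}S_{\mathbb L}$ with $\big(\sum_{i\in\mathbb D_L}\mu_{\mathbb L}(\boldsymbol x_i)\big)S_{\mathbb L}$. Gini impurity is the total variance of one-hot labels, so by the law of total variance no split increases this new term.

Call the kernel *log-concave* if $f_{ij}(t)=\phi_j(t-x_{ij})$ for log-concave densities $\phi_j$. Gaussian, uniform, and Laplace kernels are examples. For these kernels, a tree with little left to gain has small error. Let $\Delta_{\mathbb L}$ be the largest decrease in the feature term $w_{\mathbb L}F_{\mathbb L}$ obtainable by splitting $\mathbb L$ once, and let $\|\cdot\|$ denote the largest absolute entry of a matrix. The following bound is proven in Appendix A.

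**Lemma 3.** *For a log-concave kernel and any tree,*
$$\|\boldsymbol K^{\mathbb T}-\boldsymbol K\|\le\frac{(np)^{3/2}}{\gamma}\Big(\sum_{\mathbb L\in\mathbb T}\Delta_{\mathbb L}\Big)^{1/2},$$
*where $\gamma$ is the smallest nonzero value of $|x_{kj}-x_{lj}|/\sigma_j$.*

**Theorem 2.** *Suppose the kernel is log-concave and $0\le w<1$.*

*(a) For the reweighted loss, every greedy sequence satisfies $\boldsymbol p_{\mathbb T_m}(\boldsymbol X_U)\to\boldsymbol Y_U(\boldsymbol K)$.*

*(b) For the loss (1), every greedy sequence satisfies $\limsup_m\|\boldsymbol K^{\mathbb T_m}-\boldsymbol K\|\le C\sqrt{w/(1-w)}$, where $C$ depends only on the data.*

*Proof.* Let $G_{\mathbb L}$ be the gain of the split that the complete tree makes at $\mathbb L$, or zero if it makes none. These nonnegative gains sum to at most the loss at the root. Hence $\epsilon_m=\sum_{\mathbb L\in\mathbb T_m}G_{\mathbb L}$, which counts only splits not yet made, tends to zero.

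In case (a) no split increases the label term, so $(1-w)\sum_{\mathbb L}\Delta_{\mathbb L}\le n\epsilon_m$. Apply Lemmas 3 and 1.

In case (b), the finitely many labels give a bound $0\le S_{\mathbb L}\le B$ valid for all boxes. A split increases $w_{\mathbb L}S_{\mathbb L}$ by at most $Bw_{\mathbb L}$, so $(1-w)\sum_{\mathbb L}\Delta_{\mathbb L}\le n\epsilon_m+nwB$. Apply Lemma 3. $\square$

## 4 COUNTEREXAMPLES

We now show that counting leaves is not enough. Parts (a) and (b) below refute the literal statement for every $w>0$. The three parts also show, in order, that Theorem 2(a) fails if the reweighting, the condition $w<1$, or the condition on the kernel is dropped.

**Proposition 1.** *In each of the following settings there are data in $\mathbb R^2$ and a greedy sequence with $|\mathbb T_m|\to\infty$ whose predictions do not converge to $\boldsymbol Y_U(\boldsymbol K)$:*

*(a) any $0<w<1$, the loss (1), and a Laplace kernel;*

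*(b) $w=1$, either loss, and the standard Gaussian kernel centered at $\boldsymbol x$;*

*(c) any $w$, either loss, and the standard Gaussian kernel centered at $(x_1,|x_2|)$.*

In each example the tree splits forever on the first feature and never on the second, so its leaves are vertical strips. All densities are positive. Thus the $UU$ blocks have row sums below one, and every linear system below has a unique solution.

*Proof of (a).* Let $\phi_t$ be the density proportional to $2^{-|z-t|}$, and give the point $(s,t)$ the density $\phi_s(z_1)\phi_t(z_2)$. For each $s\in\{0,1\}$, put $N$ negative samples at $(s,0)$. At $(s,1)$, put one positive sample and $N^2-1$ unlabeled samples.

Cut a strip $J\times\mathbb R$ horizontally. For either part $J\times H$, let $\lambda=\int_H\phi_0$ and $\rho=\int_H\phi_1/\lambda\in[\frac12,2]$. The variance of the first feature is unchanged by the cut. The other terms of (1) on this part equal $\lambda\Psi_N(\rho)$ times a positive constant depending only on the strip, where
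$$\Psi_N(\rho)=\frac{1+N\rho}{1+N}\left(w\,\frac{\rho(1+N)^2}{(N+\rho)^2}+\frac{1-w}2\,\frac{\rho(1+N)^2}{(1+N\rho)^2}\right).$$
This extends to a smooth function of $(\rho,1/N)\in[\frac12,2]\times[0,1]$, equal to $w\rho^2+(1-w)/2$ at $1/N=0$. Fix $N\ge2$ large enough that $\Psi_N$ is convex. Over the two parts, $\sum\lambda=\sum\lambda\rho=1$, so Jensen's inequality gives $\sum\lambda\Psi_N(\rho)\ge\Psi_N(1)$. No horizontal cut has positive gain.

A vertical cut affects only the term for the first feature. The ratio $\phi_1/\phi_0$ is nondecreasing, and strictly increasing on $(0,1)$, so cutting a strip at an interior point of $J\cap(0,1)$ has positive gain. The complete tree is therefore infinite and consists of strips.

Strips give equal membership to samples in the same column, and a fraction $1/(N+1)$ of each column's labels are positive. So the constant prediction $1/(N+1)$ for the positive class solves (2).

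For label propagation, set $g_2=N\phi_0+N^2\phi_1$ and $\kappa_t=\int\phi_1\phi_t/g_2$. The entries of $\boldsymbol K$ from an unlabeled sample to one sample at $(0,t)$ and one at $(1,t)$ sum to $\kappa_t$, and $N\kappa_0+N^2\kappa_1=1$. The pseudo-label is therefore the constant $\kappa_1/(N\kappa_0+\kappa_1)$. Since $\phi_1$ is not proportional to $g_2$, Cauchy–Schwarz gives $\kappa_1>1/(N+N^2)$, and hence $\kappa_1>\kappa_0$. The pseudo-label strictly exceeds $1/(N+1)$. $\square$

*Proof of (b) and (c).* Label the two points $(\pm1,0)$ by the sign of their first coordinate, and leave the four points $(\pm1,\pm R)$ unlabeled, where $R>0$.

A horizontal cut of a strip preserves the proportions of the two columns. It thus gains nothing from the labels or the first feature. In (b) the second feature does not enter the loss, and in (c) its mean is zero in both parts, so it gives no gain either.

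The labeled weight of any strip is one third of its total weight, and Gaussian likelihood ratios are strictly monotone. So every vertical cut of a strip has positive gain, and this gain does not depend on $R$. One infinite tree of strips is therefore greedy for all $R$, and the predictions of its subtrees do not depend on $R$.

It remains to show that $\boldsymbol Y_U(\boldsymbol K)$ does depend on $R$. Let $\psi_t$ be the $N(t,1)$ density. The matrix $\boldsymbol K$ is a tensor product of stochastic matrices for the two coordinates. The first has eigenvector $(1,-1)$ with eigenvalue
$$\theta=\frac12\int\frac{(\psi_1-\psi_{-1})^2}{\psi_1+\psi_{-1}}\in(0,1).$$
The second moves from height $\pm R$ to height $0$ with a probability $\beta$ satisfying $0<\beta\le\int\min(\psi_0,\psi_R)$. The positive-class pseudo-label at $(s,\pm R)$ is then $(1+sd)/2$, where $d=\theta\big(\beta+(1-\beta)d\big)$. This gives $0<d\le\theta\beta/(1-\theta)$. Thus $d$ is always positive but tends to zero as $R\to\infty$. It is not constant in $R$, so convergence fails for some $R$. $\square$

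## 5 CONCLUSIONS

A smoothed tree approximates label propagation because it averages the bounded functions $f_k/g$ over its leaves. When the leaves shrink, dominated convergence proves the result for every almost everywhere continuous kernel. The original greedy rule does not guarantee convergence for any $w>0$. For log-concave kernels and $w<1$, weighting label impurity by labeled membership restores the guarantee.

## REFERENCES

Anonymous. Semi-supervised learning of tree-based models using uncertain interpretation of data. Manuscript, n.d.

G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. arXiv:1911.07375, 2019.

G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. arXiv:2006.00743, 2020.

L. Breiman, J. Friedman, R. Olshen, and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

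J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, CMU-RI-TR-24-69, 2024.

J. H. Good, K. Miller, and A. Dubrawski. Kernel density decision trees. AAAI Spring Symposium, 2022.

M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58, 1999.

J. M. Klusowski and P. M. Tian. Large scale prediction with decision trees. arXiv:2104.13881, 2021.

E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Third edition, Springer, 2005.

J. Levatić, M. Ceci, D. Kocev, and S. Džeroski. Semi-supervised classification trees. *Journal of Intelligent Information Systems*, 49, 2017.

W. Liu, J. He, and S.-F. Chang. Large graph construction for scalable semi-supervised learning. ICML, 2010.

E. Scornet, G. Biau, and J.-P. Vert. Consistency of random forests. *Annals of Statistics*, 43(4):1716–1741, 2015.

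X. Zhu and Z. Ghahramani. Learning from labeled and unlabeled data with label propagation. Technical Report CMU-CALD-02-107, 2002.

## A PROOF OF LEMMA 3

Fix a leaf $\mathbb L$, write $a_i=a_i(\mathbb L)$, and discard the samples with $a_i=0$. Let $h_{ij}$ be $f_{ij}$ restricted to $\mathbb L_j$ and normalized to integrate to one, and let $h_i=\prod_jh_{ij}$. Then $f_i=w_{\mathbb L}a_ih_i$ on $\mathbb L$. We claim that, for all $k,l,j$,
$$a_ka_l\,\|h_{kj}-h_{lj}\|_1\le\gamma^{-1}\sqrt{p\,\Delta_{\mathbb L}/w_{\mathbb L}}.\tag{4}$$
This is trivial if the left side vanishes, as it does when $x_{kj}=x_{lj}$. Otherwise, by symmetry, assume $x_{kj}>x_{lj}$.

For $s<t$, the numbers $t-x_{kj}$ and $s-x_{lj}$ lie between $s-x_{kj}$ and $t-x_{lj}$, and the two pairs have the same sum. Log-concavity gives
$$h_{kj}(s)h_{lj}(t)\le h_{kj}(t)h_{lj}(s).$$
Hence $h_{kj}-h_{lj}$ is never negative to the right of a point where it is positive. Its integral is zero, so the tails $r_i(t)=\int_t^\infty h_{ij}$ satisfy $r_k(t)\ge r_l(t)$ for all $t$. The same ordering holds for every pair of samples ordered by feature $j$. Choose $t$ where $h_{kj}-h_{lj}$ changes sign, so that $r_k-r_l=\frac12\|h_{kj}-h_{lj}\|_1$.

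Split the leaf on feature $j$ at $t$. The right part receives a fraction $r=\sum_ia_ir_i\in(0,1)$ of the weight. The covariance between feature $j$ and the indicator of that part is
$$c=\sum_{i<i'}a_ia_{i'}(x_{ij}-x_{i'j})(r_i-r_{i'})\ \ge\ \tfrac12\gamma\sigma_j\,a_ka_l\,\|h_{kj}-h_{lj}\|_1,$$
since every summand is nonnegative. By the law of total variance, the split decreases $w_{\mathbb L}\operatorname{Var}_{\mathbb L}(x_j)$ by $w_{\mathbb L}c^2/(r(1-r))\ge4w_{\mathbb L}c^2$, and it does not increase the term for any other feature. So $\Delta_{\mathbb L}\ge4w_{\mathbb L}c^2/(p\sigma_j^2)$, which proves (4).

Almost everywhere on $\mathbb L$, we have $f_k-a_kg=w_{\mathbb L}\sum_la_ka_l(h_k-h_l)$. Changing one factor at a time gives $\|h_k-h_l\|_1\le\sum_j\|h_{kj}-h_{lj}\|_1$. By (4),
$$\int_{\mathbb L}|f_k-a_kg|\le\frac{np^{3/2}}{\gamma}\sqrt{w_{\mathbb L}\Delta_{\mathbb L}},$$
and this also holds for a discarded $k$, where the left side is zero. Finally, (3) and $f_i\le g$ give
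$$|K^{\mathbb T}_{ik}-K_{ik}|\le\sum_{\mathbb L}\int_{\mathbb L}|f_k-a_k(\mathbb L)g|\le\frac{np^{3/2}}{\gamma}\sum_{\mathbb L}\sqrt{w_{\mathbb L}\Delta_{\mathbb L}}.$$
Since $\sum_{\mathbb L}w_{\mathbb L}=n$, Cauchy–Schwarz completes the proof. $\square$
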